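\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\TV}{d_{\s{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Phase Transitions in the Detection of an Unmatched User in Correlated Databases}
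\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gaussian databases hold $d$ features for each of $n$ users. Rows of the same user are $\rho$-correlated, and the correspondence between rows is unknown. We ask whether one can notice that a single user is unmatched, and whether one can tell who it is. For fixed $d$, we prove that the detection problem has a critical point exactly when $d\geq2$. Writing $1-\rho^2=\tau^2n^{-2/d}$, there is a constant $\tau_c(d)\in(0,\infty)$ such that strong detection is possible for $\tau<\tau_c$ and impossible for $\tau>\tau_c$. As $\tau\to\infty$, the optimal risk tends to that of random guessing. For small $\tau$, the unmatched user can be narrowed down to $O(1)$ suspects. For large $\tau$, the number of suspects is of order $n$ when $d\geq3$, and lies between $n^{1-\varepsilon}$ and $n^{1-1/(4\tau^2)+o(1)}$ when $d=2$. The main case is $d=2$, where any one suspect can be checked reliably at every $\tau$, and yet the presence of an unmatched user becomes undetectable. Its proof rests on a Fourier duality between hidden matchings and phase unwrapping, which turns a decoding algorithm into an impossibility result.
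\end{abstract}

\section{Introduction}\label{sec:intro}

Removing the names from a database does not protect its users if a correlated database is available elsewhere \cite{NS08}. The Gaussian model for this situation has two databases $\s X,\s Y\in\R^{n\times d}$, whose rows are $\rho$-correlated after an unknown permutation \cite{DCK19}. For $d=2,3$, essentially the same model describes two images of a cloud of diffusing particles \cite{CKK10}.

Following \cite{KN22}, Elimelech and Huleihel \cite{EH23} looked for phase transitions in testing whether two such databases are independent. They found the threshold for $d\to\infty$. For fixed $d$ they left a wide gap, and they suspected that $d=1$ behaves differently from $d\geq2$. After progress in \cite{EH24}, Jiao, Wu and Xu \cite{JWX25} closed the gap: independence can be tested with vanishing error if and only if $\rho^2\to1$, at any rate. Recovery is also understood. All but $o(n)$ users can be aligned if and only if $1-\rho^2=o(n^{-2/d})$ \cite{KNW22,WWXY22}. Neither threshold has a critical constant, and neither singles out a dimension.

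Both tasks concern the population as a whole, whereas privacy concerns individuals. Consider the scale $1-\rho^2=\tau^2n^{-2/d}$ with $\tau$ large. A typical row then has about $\tau^d$ plausible partners. However, each row has exactly one true partner, and this constraint carries information over long distances. If one user is unmatched, a surplus of one row must be accounted for somewhere. This leads to the question of this paper: \emph{in fixed dimension, is there a critical noise level at which a single user disappears in the crowd?}

To answer it, we take the correlated model of \cite{EH23} as the null hypothesis, and test it against the same model with one unmatched user. We prove that a critical noise level exists if and only if $d\geq2$. We also bound the length of a list of suspects that is likely to contain the unmatched user. This length separates $d=2$ from $d\geq3$. Table~\ref{tab:main} collects the results.

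\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|c||c|c|c|c|}
\hline
&\multicolumn{2}{c|}{\textbf{Strong Detection}}&\multicolumn{2}{c|}{\textbf{Number of Suspects}}\\
\hline
\textbf{Dimension}&\textbf{Possible}&\textbf{Impossible}&\textbf{Small $\tau$}&\textbf{Large $\tau$}\\
\hline
$d=1$&$1-\rho^2=o(n^{-1})$&otherwise&$O(1)$&not studied\\
$d=2$&$\tau<\tau_c(2)$&$\tau>\tau_c(2)$&$O(1)$&$n^{1-\varepsilon}$ to $n^{1-1/(4\tau^2)+o(1)}$\\
$d\geq3$&$\tau<\tau_c(d)$&$\tau>\tau_c(d)$&$O(1)$&$\Theta(n)$\\
\hline
\end{tabular}
\caption{Detecting and identifying one unmatched user, where $1-\rho^2=\tau^2n^{-2/d}$.}
\label{tab:main}
\end{table}

The closest earlier work concerns a lattice with independently perturbed points, where only one of the two point sets is random. Holroyd and Soo \cite{HS13} showed that a deletion from a Gaussian perturbed lattice is always detectable when $d\leq2$. Peres and Sly \cite{PS14} proved a phase transition when $d\geq3$, using the unpredictable paths of \cite{BPP98}. Our upper bounds, and our lower bound for $d\geq3$, adapt ideas from these papers. Suitable random paths do not exist in the plane, and the planar lower bound is our main contribution.

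Several other works are related. Fan, Wee and Yang \cite{FWY26} analyzed the posterior over matchings at our noise scale for $d=1$, and asked whether its long-range correlations undergo phase transitions when $d\geq2$. For planar lattice models with a conserved particle number, inference transitions of Kosterlitz--Thouless type have been predicted from field theory and simulations \cite{NJ25,HSH26}. Rigorous results on such transitions go back to Fr\"ohlich and Spencer \cite{FS81}, and Garban and Sep\'ulveda \cite{GS20} proved one for the reconstruction of a Gaussian free field. The problem dual to ours is phase synchronization on a grid, for which long-range recovery is known when $d\geq3$ \cite{AMM18,GS21}.

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm, $\TV$ for total variation distance, and $\s e(t)=e^{2\pi\mathrm it}$. Norms $\|\cdot\|_p$ are $\ell^p$ norms for deterministic vectors and $L^p$ norms for random variables. We set $\bar\eta=\eta-\E\eta$ and $\Lambda_N=[-N,N]^d\cap\Z^d$. Constants $C,c>0$ may change from line to line and may depend on $d$. Further dependence is shown by subscripts. The dimension is fixed, and limits are taken as $n\to\infty$ unless stated otherwise.

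\section{Problem Formulation and Main Results}\label{sec:model}

\paragraph{Probabilistic Model.}
Changing the sign of $\s Y$ if necessary, let $\rho\geq0$, and put $s=\sqrt{1-\rho^2}$. Let $\P_\rho$ be the law of $(X,\rho X+sZ)$, where $X,Z\sim\mathcal N(0,I_{d\times d})$ are independent. Let $\sigma$ be a uniform permutation of $[n]=\{1,\dots,n\}$, and let $I\in[n]$ be uniform and independent of $\sigma$. Given $(\sigma,I)$, the pairs $(X_i,Y_{\sigma_i})$ are independent, with
\begin{equation}\label{eq:model}
\begin{aligned}
\calH_0&:\ (X_i,Y_{\sigma_i})\sim\P_\rho\ \text{ for all }i,\\
\calH_1&:\ (X_i,Y_{\sigma_i})\sim\P_\rho\ \text{ for }i\neq I,\qquad (X_I,Y_{\sigma_I})\sim\P_0 .
\end{aligned}
\end{equation}
Only $\s X$ and $\s Y$ are observed. Under $\calH_1$ we call $I$ the \emph{unmatched user}. Each database on its own has the same law under both hypotheses.

\paragraph{Learning Problem.}
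The optimal risk is
\[
\s R^\star=\inf_\phi\big\{\P_{\calH_0}[\phi=1]+\P_{\calH_1}[\phi=0]\big\}=1-\TV(\P_{\calH_0},\P_{\calH_1}).
\]
It equals the minimax risk over $(\sigma,I)$, since a test may first shuffle both databases. For identification, let $\s S^\star(\ell)$ be the supremum of $\P_{\calH_1}[I\in\mathcal L]$ over all lists $\mathcal L(\s X,\s Y)\subseteq[n]$ of size at most $\ell$.

\begin{definition}
Strong detection is possible if $\s R^\star\to0$, and is impossible otherwise. Weak detection is possible if $\limsup\s R^\star<1$.
\end{definition}

Replace each $Y_j$ by $tY_j+\sqrt{1-t^2}Z_j'$, with fresh Gaussian noise and $0\leq t\leq1$. This turns $\rho$ into $t\rho$ under both hypotheses. Hence $\s R^\star$ is nondecreasing in $s$.

\paragraph{Main Results.}
Whenever $\tau$ appears, it is a positive constant and
\begin{equation}\label{eq:scale}
1-\rho^2=\tau^2n^{-2/d}.
\end{equation}

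\begin{theorem}[Phase transition]\label{th:main}
For every $d\geq2$ there is $\tau_c(d)\in(0,\infty)$ such that strong detection is possible for $\tau<\tau_c(d)$ and impossible for $\tau>\tau_c(d)$. Moreover, $\tau_c(2)\geq1/2$, and for every $d\geq2$,
\[
\lim_{\tau\to\infty}\liminf_{n\to\infty}\s R^\star=1.
\]
For $d=1$, strong detection is possible if and only if $n(1-\rho^2)\to0$.
\end{theorem}

In particular, for $d\geq2$, weak detection is impossible when $n^{2/d}(1-\rho^2)\to\infty$. Theorem~\ref{th:main} follows from the next two theorems. The procedures behind the first one run in polynomial time.

\begin{theorem}[Possibility of detection and identification]\label{th:UB}\leavevmode
\begin{enumerate}
\item For every $d\geq1$ there is $\tau_0>0$ such that, if $\tau\leq\tau_0$, then $\s R^\star\to0$, and $\s S^\star(\ell_n)\to1$ for every $\ell_n\to\infty$.
\item Let $d=2$. If $\tau<1/2$, then $\s R^\star\to0$. If $\tau\geq1$, then $\s S^\star(n^{1-1/(4\tau^2)+\varepsilon})\to1$ for every $\varepsilon>0$.
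\item If $d=1$ and $n(1-\rho^2)\to0$, then $\s R^\star\to0$.
\end{enumerate}
\end{theorem}

\begin{rmk}[Checking a suspect vs.\ detection]\label{rmk:check}
When $d=2$, the proof of the second item shows that one can decide with vanishing error whether a \emph{given} user is unmatched, for every $\tau$. The two hypotheses therefore become asymptotically singular once $X_I$ is revealed. A planar lower bound has to use the uncertainty in the position of the unmatched user.
\end{rmk}

\begin{theorem}[Impossibility of detection and identification]\label{th:LB}
Let $d\geq2$ and $\varepsilon>0$. For all sufficiently large $\tau$,
\[
\liminf\s R^\star\geq1-\varepsilon\qquad\text{and}\qquad\limsup\s S^\star(\ell_n)\leq\varepsilon,
\]
where $\ell_n=n^{1-\varepsilon}$ if $d=2$, and $\ell_n$ is any sequence with $\ell_n=o(n)$ if $d\geq3$. For $d=1$, $\liminf\s R^\star>0$ along any sequence on which $n(1-\rho^2)$ is bounded away from zero.
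\end{theorem}

\section{Upper Bounds}\label{sec:upper}

This section proves Theorem~\ref{th:UB}. Our procedures do not depend on the order of the rows of $\s Y$. We may thus take $\sigma$ to be the identity and write $Y_i=\rho X_i+sZ_i$ for the matched users. We assume that $n$ is large, so that $\rho\geq1/2$.

\paragraph{Small noise.}
Consider the complete bipartite graph on the points $\rho X_i$ and $Y_j$, with edge lengths $|Y_j-\rho X_i|/s$. Call an edge \emph{true} if it joins the two rows of a matched user, and \emph{false} otherwise. For a path $P$ that alternates between true and false edges, let $t(P)$ and $f(P)$ be the total lengths of its true and false edges.

Let $(X,Y)\sim\P_\rho$ and $z\in\R^d$. Integrating over $X$ first gives
\[
\E e^{2|Z|-|\rho X-z|/s}\leq C_0s^d,\qquad \E e^{2|Z|-|Y-z|/s}\leq C_0s^d .
\]
Choose $\tau_0$ with $C_0\tau_0^d\leq1/2$. We bound $\E\sum_Pe^{2t(P)-f(P)}$ by integrating out the users on $P$ from last to first. Each user entered through a false edge contributes a factor of at most $nC_0s^d\leq1/2$. So the sum over paths that begin and end with true edges has mean $O(n)$. The sum over paths that begin at a given unmatched vertex and end with a true edge has mean at most $1$.

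Let $b\to\infty$ with $b\leq\log n$. Appending a false edge only decreases $2t-f$. By Markov's inequality, with probability tending to one,
\begin{align}
t(P)-f(P)&\leq2\log n&&\text{for all alternating paths},\label{eq:path1}\\
f(P)-t(P)&\geq\tfrac13\big(f(P)+t(P)-2b\big)&&\text{for those starting at an unmatched vertex}.\label{eq:path2}
\end{align}
Here \eqref{eq:path2} is a rearrangement of $2t-f\leq b$. A path joining the two unmatched vertices has length at least $|Y_I-\rho X_I|/s$, which is of order $n^{1/d}$. So, with probability tending to one under $\calH_1$,
\begin{equation}\label{eq:path3}
f(P)-t(P)>2\log n\quad\text{for alternating paths joining the unmatched vertices}.
\end{equation}

Let $m_k$ be the least total length of a matching with $k$ edges. Our test declares $\calH_1$ if $m_n-m_{n-1}>2\log n$. Under $\calH_0$, take the symmetric difference of the true matching and an optimal matching with $n-1$ edges. It contains a path whose two end edges are true. Switching along this path and using \eqref{eq:path1} gives $m_n-m_{n-1}\leq2\log n$. Under $\calH_1$, the symmetric difference of the true matching and an optimal perfect matching contains a path joining the unmatched vertices. Switching along it and using \eqref{eq:path3} gives $m_n-m_{n-1}>2\log n$. Hence $\s R^\star\to0$.

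For identification, take an optimal matching with $n-1$ edges, and let $X_{\hat I}$ be the row of $\s X$ that it leaves uncovered. Suppose that $\hat I\neq I$. The symmetric difference with the true matching contains a path $P$ from $X_I$ to either $Y_I$ or $X_{\hat I}$. In the first case it also contains a path whose end edges are true. Switching both paths shortens the matching, by \eqref{eq:path1} and \eqref{eq:path3}, which is impossible. In the second case optimality gives $f(P)\leq t(P)$, and then \eqref{eq:path2} gives $\rho|X_{\hat I}-X_I|\leq2bs$. The expected number of rows within $4bs/\rho$ of $X_I$ is $O(b^d)$. Choosing $b^d=o(\ell_n)$, the $\ell_n$ rows nearest to $X_{\hat I}$ include $X_I$ with probability tending to one.

\paragraph{The plane.}
Let $H=-\log(s\log n)=(\frac12+o(1))\log n$ and $g(z)=\min\{H,\log_+(1/|z|)\}$. Define
\[
G_k=\sum_{i=1}^ng(\rho X_i-\rho X_k)-\sum_{j=1}^ng(Y_j-\rho X_k).
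\]
For a matched pair and a fixed $z$, put $\Delta=g(\rho X-z)-g(Y-z)$. The Lipschitz bound on $g$ gives $|\Delta|\leq|Z|/\log n$. The densities of $\rho X$ and $Y$ differ by $O(s^2)$ uniformly, so $\E\Delta=O(s^2)$. Writing $\Delta$ as an integral of $\nabla g$ along a segment,
\[
\E[\Delta^2\mid Z]\leq\frac{s^2}{2\pi\rho^2}\int_{\R^2}(Z\cdot\nabla g)^2=\frac{s^2|Z|^2H}{2\rho^2}.
\]
Let $G_k'$ be the contribution to $G_k$ of the matched users other than $k$. Since $e^x\leq1+x+x^2e^{|x|}/2$ and $ns^2=\tau^2$, for each fixed $\lambda\neq0$ we obtain
\begin{equation}\label{eq:mgf}
\E[e^{\lambda G_k'}\mid X_k]\leq\exp\big((1+o(1))\lambda^2\tau^2H/2\big).
\end{equation}
Taking $|\lambda|$ small shows that $G_k'/H\to0$ in probability. Thus $G_k/H$ tends in probability to $1$ if $k=I$, and to $0$ if $k$ is matched. This justifies Remark~\ref{rmk:check}.

Fix $\delta\in(0,1)$ and let $\mathcal L=\{k:G_k\geq(1-\delta)H\}$. Under $\calH_1$, this list contains $I$ with probability tending to one. Let $k$ be matched and take $\lambda=(1-\delta)/\tau^2$. The pair of user $k$ multiplies the bound \eqref{eq:mgf} by $1+o(1)$. Under $\calH_1$, the unmatched pair multiplies it by at most $\sup_z\E e^{\lambda g(\rho X_I-z)}$, which is bounded when $\lambda\leq1$. By Chernoff's bound, the expected number of matched users in $\mathcal L$ is at most
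\[
n^{1-(1-\delta)^2/(4\tau^2)+o(1)}.
\]
This holds under $\calH_0$ for all $\tau$, and under $\calH_1$ for $\tau\geq1$. The bound on $\s S^\star$ follows by Markov's inequality. If $\tau<1/2$ and $\delta$ is small, then declaring $\calH_1$ when $\mathcal L\neq\emptyset$ has vanishing risk.

\paragraph{The line.}
The statistic $\sum_jY_j-\rho\sum_iX_i$ is a centered Gaussian. Its variance is $ns^2\to0$ under $\calH_0$ and is at least $1$ under $\calH_1$. This proves the third item.\qed

\section{Lower Bounds}\label{sec:lower}

We first reduce the problem to one about the margins of a random table. Assume that $s\to0$. We tile $\R^d$ twice, with cells $A_x$ for $\s X$ and cells $B_y$ for $\s Y$.
\begin{itemize}
\item If $d\neq2$, both tilings consist of the cubes $s(x+[0,1)^d)$, for $x\in\Z^d$.
\item If $d=2$, the cells are the dominoes $s(x+[0,2)\times[0,1))$. The $A$-cells are indexed by the \emph{even} vertices of $\Z^2$ (those with even coordinate sum), and the $B$-cells by the \emph{odd} vertices.
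\end{itemize}
Fix $\beta\geq1$ and let $N=\lceil\beta/s\rceil$. A \emph{table} is an integer array $J=(J_{xy})$, indexed by the pairs of cells $(A_x,B_y)$ with $x,y\in\Lambda_{6N}$. Its \emph{margins} $Q(J)$ are its row and column sums. Let $\delta_{uv}$ be the table with a single $1$, in position $(u,v)$. Given $\mu>0$, take independent entries
\[
J_{xy}\sim\s{Poisson}\big(\mu e^{-|x-y|^2}\big).
\]
Write $\s Q$ for the law of $Q(J)$ and $\s Q_{uv}$ for the law of $Q(J+\delta_{uv})$. Finally, let $\P_{uv}$ be the law of $(\s X,\s Y)$ under $\calH_1$ when the unmatched pair is instead drawn uniformly from $A_u\times B_v$.

\begin{lemma}\label{lem:reduce}
With $\mu=c_\beta ns^d$, there is a Markov kernel $\s K$ such that $\TV(\s K\s Q,\P_{\calH_0})=o(1)$ and $\TV(\s K\s Q_{uv},\P_{uv})=o(1)$, uniformly in $u,v$.
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process of pairs with intensity $\frac n2\P_\rho$. For $(x',y')\in A_x\times B_y$ we have $|y'-\rho x'|/s\leq|x-y|+C_\beta$. So the density of $\P_\rho$ there is at least $c_\beta s^{-d}e^{-|x-y|^2}$. After decreasing $c_\beta$, we can therefore write $\Pi$ as the union of $J_{xy}$ uniform pairs in each $A_x\times B_y$ and an independent Poisson remainder.

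The kernel places the prescribed number of independent uniform points in each cell and adds the remainder. It then adds independent $\P_\rho$-pairs until each database has $n$ rows, and shuffles both databases. Its output is arbitrary if there are already more than $n$ rows. Conditionally on $|\Pi|<n$, the output has exactly the required law in both cases. This event has probability $1-o(1)$.
\end{proof}

In the plane, a \emph{segment} is a set $\calI\times\{y\}\subseteq\Lambda_{2N}$, where $\calI$ is a dyadic interval of $2^K$ integers. Theorem~\ref{th:LB} will follow from the next proposition.

\begin{prop}\label{prop:main}\leavevmode
\begin{enumerate}
\item If $d=1$, then $1-\TV(\s Q,\s Q_{uv})\geq\frac12e^{-6N/\mu}$ for all $u,v\in\Lambda_N$.
\item If $d\geq3$, then $\TV(\s Q,\s Q_{uv})\to0$ as $\mu\to\infty$, uniformly in $N$ and in $u,v\in\Lambda_N$.
\item Let $d=2$ and $\varepsilon,\delta>0$. The following holds for all sufficiently large $\mu$ and $N$, whenever $\delta N\leq2^K\leq N$. Take two segments with different intervals. Let $U$ be a uniform even vertex of the first, and $V$ an independent uniform odd vertex of the second. Then
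\begin{equation}\label{eq:planarA}
\TV(\s Q,\E\s Q_{UV})\leq\varepsilon .
\end{equation}
Moreover, for every value $(u,v)$ of $(U,V)$ and every function $0\leq\phi\leq1$,
\begin{equation}\label{eq:planarB}
\E_{\s Q_{uv}}\phi\leq\varepsilon+N^\varepsilon\,\E_{\s Q}\phi .
\end{equation}
\end{enumerate}
\end{prop}

Here is the idea behind the third item. Adding $\delta_{uv}$ changes the margins in the same way as sending a unit flow from $u$ to $v$ along the lattice. A real-valued flow can be spread so thinly that it is barely visible at each scale. An integer flow cannot be spread in this way. Lemma~\ref{lem:dual} gives a substitute for adding a fractional flow to an integer table, provided that a dual decoding problem can be solved. Lemma~\ref{lem:unwrap} solves that problem. Lemma~\ref{lem:box} bounds the resulting likelihood ratio at one scale, and averaging over $(U,V)$ then hides all scales together. Until the proof of the proposition we take $d=2$.

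\paragraph{Bounded entries.}
Let $M$ be a large integer. Define $\psi(k)\propto\min\{k+1,M-k\}$ for $0\leq k<M$, and $\psi(k)=0$ otherwise, normalized so that $\sum_k\psi(k)^2=1$. Then
\begin{equation}\label{eq:window}
\psi(k)^2\geq M^{-3}\quad(0\leq k<M),\qquad\sum_k(\psi(k)-\psi(k-1))^2\leq CM^{-2}.
\end{equation}
Let $E$ be the set of nearest-neighbor edges of $\Lambda_{6N}$, oriented from even to odd. Give the edges independent flags $\omega_e\in\{0,1\}$ with $\P[\omega_e=0]=M^{-2}$. Set $\psi_e=\psi$ if $\omega_e=1$, and $\psi_e=\mathbf 1_{\{0\}}$ otherwise. For the planar argument we redefine $J$ to be a table supported on $E$ whose entries, given $\omega$, are independent with laws $\psi_e^2$. Let $W$ be an independent table with independent entries $W_{xy}\sim\s{Poisson}(e^{-|x-y|^2})$. Write $\s P$ for the law of $(\omega,J,W)$.

It suffices to prove \eqref{eq:planarA} and \eqref{eq:planarB}, for some $M$, with $\s Q$ and $\s Q_{uv}$ replaced by the laws of
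\begin{equation}\label{eq:obs}
\big(\omega,Q(J+W)\big)\qquad\text{and}\qquad\big(\omega,Q(J+W+\delta_{uv})\big).
\end{equation}
To see this, let $\mu'=(\mu-1)/e$, and let $\pi$ be the law $\s{Poisson}(\mu')$ conditioned to lie within $\mu'^{2/3}$ of its mean. As $\mu\to\infty$ with $M$ fixed, $\pi*\psi^2\leq(1+o(1))\s{Poisson}(\mu')$ pointwise and uniformly. So for large $\mu$, the law $\s{Poisson}(\mu')$ is a mixture in which $\pi*\psi^2$ has weight $1-M^{-2}$. The original Poisson table is therefore distributed as $J+W$ plus a table that is independent of $(J,W)$ given $\omega$. Adding the margins of this last table is a single kernel that maps the two laws in \eqref{eq:obs} to $\s Q$ and $\s Q_{uv}$.

\paragraph{Duality.}
Given $\omega$, define
\[
\Psi(J)=\prod_{e\in E}\psi_e(J_e),\qquad\widehat\Psi(\theta)=\sum_{J\in\Z^E}\Psi(J)\,\s e(\ip{J,\theta}),\qquad\theta\in[-\tfrac12,\tfrac12)^E .
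\]
Let the \emph{phases} $\theta$ have conditional density $|\widehat\Psi|^2$. After averaging over $\omega$, they are i.i.d. By Parseval's identity and \eqref{eq:window}, $\E|\s e(\theta_e)-1|^2\leq CM^{-2}$, and hence
\begin{equation}\label{eq:phase}
\E\theta_e^2\leq CM^{-2}.
\end{equation}
For a face $z$ of the lattice, $\curl\theta(z)$ is the signed sum of $\theta$ counterclockwise around $z$. We write $\curl^*$ for the adjoint operator. Let $F(z)\in[-\frac12,\frac12)$ be $\curl\theta(z)$ reduced modulo $1$.

For a function $T(\theta)$, let $\Psi_T$ be the sequence of Fourier coefficients of $T\widehat\Psi$. If $|T|=1$, then $|\Psi_T|^2$ is a probability law on $\Z^E$. Let $\nu_T$ be the law of $(\omega,J)$ when $J$ has this conditional law. Thus $\nu_1$ is the original law.

\begin{lemma}\label{lem:dual}
Let $|T|=|T'|=1$.
\begin{enumerate}
\item For $0\leq\phi\leq1$, we have $\big|\sqrt{\E_{\nu_T}\phi}-\sqrt{\E_{\nu_{T'}}\phi}\big|\leq\|T-T'\|_2$. In particular, $\TV(\nu_T,\nu_{T'})\leq2\|T-T'\|_2$.
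\item Suppose that $T=\s e(\ip{\gamma,\theta})\,T_0(F)$, where $\gamma$ is an integer unit flow from $u$ to $v$ and $T_0$ is measurable. Then $(\omega,Q(J))$ under $\nu_T$ has the law of $(\omega,Q(J+\delta_{uv}))$ under $\nu_1$.
\item If $T$ is a product of unimodular functions of disjoint sets of phases, then $\nu_T$ is the corresponding product measure. Edges on which $T$ does not depend keep their original law.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is the triangle inequality together with $\E\sum_J|\Psi_T-\Psi_{T'}|^2=\|T-T'\|_2^2$. The third holds because $T\widehat\Psi$ is then a tensor product.

For the second, note that $Q(J)$ equals $\dv J$ at even vertices and $-\dv J$ at odd ones. For a function $\alpha$ on the vertices, consider the translation $\theta_{xy}\mapsto\theta_{xy}+\alpha_x-\alpha_y$ modulo $1$. It multiplies $\s e(\ip{J,\theta})$ by $\s e(\ip{\dv J,\alpha})$. The joint eigenspaces of these translations are therefore the closed spans $\mathcal V_b$ of the characters with $\dv J=b$. The translations leave $F$ unchanged. So multiplication by $T$ maps $\mathcal V_b$ isometrically into $\mathcal V_{b+\dv\gamma}$. Given $\omega$, the probability that $\dv J=b$ is the squared norm of the component in $\mathcal V_b$. The claim follows.
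\end{proof}

Passing to the Fourier transform of the square root of a noise law, and applying a decoder there, is an idea familiar from Regev's quantum reduction for lattice problems \cite{Reg09}.

\paragraph{Unwrapping the phases.}
If $F$ were equal to $\curl\theta$, then $\s e(\ip{f,\theta})$ would have the form required in Lemma~\ref{lem:dual}(2) for every real unit flow $f$ from $u$ to $v$. In fact the two fields differ at a positive density of faces. The next lemma corrects $F$ scale by scale, until the difference is the curl of a sparse and local integer field. Its clustering of rare errors is in the spirit of \cite{FS81} and of renormalization decoders \cite{BH13}.

For this lemma, extend the phases to an i.i.d.\ family on all edges of $\Z^2$. Identify each face with its lower left corner, and measure distances in $\ell^\infty$. Set
\[
q=10^4,\qquad L_0=\lceil M^{1.9/q}\rceil,\qquad L_{j+1}=L_j^{10},\qquad a_j=M^{-3/4}L_j^{-40}.
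\]

\begin{lemma}\label{lem:unwrap}
For all large $M$ there are fields $\eta_j$ on edges and integer fields $c_j,\zeta_j$ on faces, for $j\geq0$, such that
\begin{equation}\label{eq:decomp}
F-c_j=\curl(\eta_0+\dots+\eta_j)+\zeta_j
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] The fields $\eta_0-\theta,\eta_1,\eta_2,\dots$ are integer valued. Each value of $\eta_j$ or $\zeta_j$ depends only on the phases within distance $L_j$. Each value of $c_j$ is a function of the values of $F$ within distance $L_j$.
\item[(ii)] The field $\zeta_j$ is supported on $L_j\Z^2$, and satisfies $|\zeta_j|\leq L_j^3$ and $\P[\zeta_j(z)\neq0]\leq L_j^{-q}$.
\item[(iii)] If $w$ is finitely supported and $\|w\|_\infty\leq L_j^{-6}$, then $\log\E e^{\ip{w,\bar\eta_j}}\leq a_j^2\|w\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two preliminary observations. First, given (i), property (iii) follows from
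\begin{equation}\label{eq:suff}
|\eta_j|\leq L_j^3,\qquad\E\eta_j(e)^2\leq a_j^2L_j^{-3}.
\end{equation}
Indeed, split the edges into $m\leq CL_j^2$ classes, in each of which the values of $\eta_j$ are independent. Apply H\"older's inequality with exponent $m$, and then the bound $\E e^\xi\leq e^{\E\xi^2}$ for centered $|\xi|\leq1$. This gives $\log\E e^{\ip{w,\bar\eta_j}}\leq m\|w\|_2^2a_j^2L_j^{-3}$.

Second, moving an integer from one face to another, along a fixed shortest dual path, changes a field on faces by the curl of an integer field on the crossed edges. To \emph{collapse} a field onto a grid is to move each of its values to a nearest grid point in this way.

\emph{Level zero.} The field $F-\curl\theta$ is integer valued and bounded by $2$. It vanishes at a face unless one of its four phases has modulus at least $1/8$. Collapse it onto $L_0\Z^2$, obtaining $F-\curl\theta=\curl\eta'+\zeta_0$. Set $\eta_0=\theta+\eta'$ and $c_0=0$. The values of $\eta'$ and $\zeta_0$ are bounded by $CL_0^2$. By \eqref{eq:phase}, each is nonzero with probability at most $CL_0^2M^{-2}\leq L_0^{-q}$. Also $\E\eta_0(e)^2\leq CL_0^6M^{-2}$, which gives \eqref{eq:suff}.

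\emph{Test functions.} Assume the lemma up to level $j$. Put $L=L_j$ and $R=L^8$, and define
\[
G=F-c_j-\curl\E(\eta_0+\dots+\eta_j)=\curl(\bar\eta_0+\dots+\bar\eta_j)+\zeta_j .
\]
This is a function of $F$. Let $R_t=L^{7+t/10^8}$ for $0\leq t\leq10^8$. For a face $z$ and an integer $1\leq t\leq10^8$, set
\[
g_{z,t}(z')=\min\left\{1,\frac{\log_+(R_t/\|z'-z\|_\infty)}{\log(R_t/R_{t-1})}\right\}.
\]
This function equals $1$ within distance $R_{t-1}$ of $z$, and vanishes at distance $R_t$ or more. At distance $r$ it changes across an edge by at most $C/(r\log L)$. Hence $\|\curl^*g_{z,t}\|_\infty\leq L^{-7}$ and $\|\curl^*g_{z,t}\|_2^2\leq C/\log L$.

Call $z$ \emph{noisy} if $|\ip{G-\zeta_j,g_{z,t}}|\geq1/4$ for some $t$. For $j'\leq j$, apply (iii) with $w=\pm2^{j'+3}(12q\log L)\curl^*g_{z,t}$. This is allowed since $2^j\leq\log L$, and it yields
\[
\P\big[|\ip{\curl\bar\eta_{j'},g_{z,t}}|\geq2^{-j'-3}\big]\leq2\exp\big(-12q\log L+C4^{j'}a_{j'}^2\log L\big)\leq2L^{1-12q}.
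\]
By a union bound over $j'$ and $t$, each face is noisy with probability at most $L^{-11q}$.

\emph{The correction.} The \emph{$r$-clusters} of a set of faces are its connected components when faces at distance at most $r$ are joined. Call $z$ an \emph{alarm} if $|\ip{G,g_{z,t}}|\geq1/4$ for some $t$. For each $2000R$-cluster $\calC$ of alarms with diameter at most $L^9$, seek an integer field $c^\calC$ such that
\begin{equation}\label{eq:fit}
|\ip{G-c^\calC,g_{z,t}}|<1/4\quad\text{for all $t$ and all $z$ within $400R$ of $\calC$}.
\end{equation}
We require $c^\calC$ to have at most $99$ nonzero values, to be bounded by $L^3$, and to be supported within $300R$ of $\calC$. Take the first solution in a fixed enumeration, or zero if there is none. Put
\[
c_{j+1}=c_j+\sum_\calC c^\calC,\qquad\zeta'=\zeta_j-\sum_\calC c^\calC .
\]
Both fields are determined within distance $2L^9$, and $c_{j+1}$ is a function of $F$. The supports of the $c^\calC$ are disjoint, so $|\zeta'|\leq2L^3$.

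Now consider the $R$-clusters of the support of $\zeta'$. If a cluster has diameter at most $L^9$ and its values sum to zero, move them all to its first face, where they cancel. Collapse what remains onto $L_{j+1}\Z^2$. This defines $\zeta'=\curl\eta_{j+1}+\zeta_{j+1}$. No value moves farther than $L_{j+1}/2$. Thus \eqref{eq:decomp} and (i) hold at level $j+1$, and both new fields are bounded by $CL^{23}\leq L_{j+1}^3$.

\emph{The correction succeeds.} Suppose that the ball of radius $L_{j+1}$ around $z_0$ contains no noisy face and at most $99$ points of the support of $\zeta_j$. We claim that $\zeta_{j+1}(z_0)=0$. We argue inside this ball. Each step loses $O(L^9)$ from its radius, so the conclusions hold within $0.9L_{j+1}$ of $z_0$.

Every alarm is within $R$ of the support of $\zeta_j$. So there are at most $99$ clusters $\calC$, each of diameter $O(R)\leq L^9$. To see that \eqref{eq:fit} has a solution, let $c$ be the restriction of $\zeta_j$ to those $2R$-clusters of its support that come within $R$ of $\calC$. This field meets the three requirements. Let $z$ be within $400R$ of $\calC$. The support of $g_{z,t}$ meets at most one $2R$-cluster, and there are two cases.
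\begin{itemize}
\item It meets a retained cluster, or none. Then $\ip{G-c,g_{z,t}}=\ip{G-\zeta_j,g_{z,t}}$, and \eqref{eq:fit} holds because $z$ is not noisy.
\item It meets a discarded cluster. Then $\ip{c,g_{z,t}}=0$ and $z\notin\calC$. The face $z$ is too close to $\calC$ to lie in another cluster of alarms. So $z$ is not an alarm, and \eqref{eq:fit} holds.
\end{itemize}
Hence each $c^\calC$ satisfies \eqref{eq:fit}. A test function centered within $400R$ of $\calC$ does not meet the support of any other correction. A test function centered farther than $400R$ from all alarms meets no correction. Therefore $|\ip{G-\sum_\calC c^\calC,g_{z,t}}|<1/4$ for all $z,t$. Since no face is noisy,
\begin{equation}\label{eq:silent}
|\ip{\zeta',g_{z,t}}|<1/2\quad\text{for all }z,t .
\end{equation}

In the ball, the support of $\zeta'$ has at most $99+99^2<10^4$ points. So for some $t$, no distance between two of them lies in $(R_{t-1},R_t]$. As $R_t\geq2R_{t-1}$, being within distance $R_{t-1}$ is an equivalence relation on these points. For a support point $z$, the number $\ip{\zeta',g_{z,t}}$ is the sum of $\zeta'$ over the class of $z$. It is an integer, so it vanishes by \eqref{eq:silent}. Every $R$-cluster is a union of classes and has diameter at most $10^4R\leq L^9$. All these clusters are thus cancelled, which proves the claim.

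\emph{Probability estimates.} Among any $100$ points of $L\Z^2$, some $12$ are congruent modulo $3L$, and the values of $\zeta_j$ at those points are independent. By the claim,
\[
\P[\zeta_{j+1}(z_0)\neq0]\leq9L^{20-11q}+(L^{20-q})^{12}\leq L_{j+1}^{-q}.
\]
Finally, $\eta_{j+1}(e)=0$ unless there is a noisy face or a support point of $\zeta_j$ within $L_{j+1}$ of $e$. This has probability at most $L^{21-q}$. Since $L^{q-911}\geq M^{3/2}$, we get
\[
\E\eta_{j+1}(e)^2\leq L^{81-q}\leq M^{-3/2}L^{-830}=a_{j+1}^2L_{j+1}^{-3}.
\]
This is \eqref{eq:suff}, and the induction is complete.
\end{proof}

\paragraph{One scale.}
Let $\calB$ be a box of $r\times r$ vertices. Let $w$ be supported on edges of $\calB$ at distance at least $\sqrt r$ from its boundary, with $\|w\|_\infty\leq3/r$. Define
\begin{equation}\label{eq:S}
S=\sum_{j:\,L_j^q\leq r}\ip{w,\bar\eta_j}.
\end{equation}
By Lemma~\ref{lem:unwrap}(i), $S$ depends only on edges whose endpoints are interior to $\calB$. In this paragraph all variables are restricted to the edges and pairs inside $\calB$, and $\s P_\calB$ denotes the restriction of $\s P$.

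Under $\nu_{\s e(S)}$ an edge may be \emph{illegal}, meaning that $\psi_e(J_e)=0$. For instance, $J_e$ may be negative. We repair this using the long pairs in $W$. Let $\calE$ consist of the illegal edges and all edges that share an endpoint with one. The \emph{repair} sets $J=0$ on $\calE$, which is a legal value, and adds a table $\xi$ to $W$.

The table $\xi$ is chosen by a fixed rule. If all margins of $J\mathbf 1_\calE$ lie in $[0,4M]$, it is a nonnegative table with the same margins, which only pairs vertices in the same component of $\calE$. Such a table exists because in each component the even and odd margins have equal sums. Otherwise $\xi=0$. The margin of $J\mathbf 1_\calE$ at an endpoint of an illegal edge is the full margin of $J$. At any other vertex it is a sum of legal values. Hence
\begin{equation}\label{eq:preserve}
\text{the repair preserves $Q(J+W)$ if the interior margins of $J$ lie in $[0,4M]$.}
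\end{equation}
Sample $(\omega,J)\sim\nu_{\s e(S)}$ and an independent $W$, and apply the repair. Call the resulting law $\widetilde{\s P}_\calB$. It has a density $\lambda$ with respect to $\s P_\calB$.

\begin{lemma}\label{lem:box}
There are random variables $Z_M\geq0$, with $\E Z_M\to0$ as $M\to\infty$, such that for all $\calB$ and $w$ as above, the law of $\log\lambda$ under $\widetilde{\s P}_\calB$ is stochastically dominated by $Z_M$.
\end{lemma}

\begin{proof}
Let $T=\s e(S)$. Say that a function has \emph{degree} at most $D$ if it is a sum of functions of at most $D$ coordinates each.

\emph{Approximation by low degree.} Let $S_j$ be the $j$th term of \eqref{eq:S}. It has degree at most $L_j^3$. We have $\|w\|_2^2\leq18$ and $\|w/a_j\|_\infty\leq3M^{3/4}L_j^{40-q}\leq L_j^{-6}$. So Lemma~\ref{lem:unwrap}(iii) gives $\E e^{|S_j|/a_j}\leq C$, and $\|S_j\|_p\leq Cpa_j$ for $p\geq1$. In particular,
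\begin{equation}\label{eq:near1}
\|T-1\|_2\leq CM^{-3/4}.
\end{equation}
Given an integer $D\geq1$, let $S'$ be the sum of the $S_j$ with $L_j^3\leq\sqrt D$. Then $\|S-S'\|_2\leq CM^{-3/4}D^{-6}$. The Taylor polynomial of $\s e(S')$ of order $m=\lfloor\sqrt D\rfloor$ has degree at most $D$. Its $L^2$ error is at most
\[
\frac{(2\pi\|S'\|_{2m+2})^{m+1}}{(m+1)!}\leq(CM^{-3/4})^{m+1}.
\]
For each $\omega$, let $T_D$ be the orthogonal projection of $T$ onto the functions of degree at most $D$, under the conditional law of $\theta$. It is at least as good an approximation as the Taylor polynomial. Thus, for large $M$,
\begin{equation}\label{eq:lowdeg}
\|T-T_D\|_2^2\leq CM^{-3/2}D^{-12},\qquad\sum_J|\Psi_{T_D}(J)|^2\leq1 .
\end{equation}

\emph{Low degree cannot favor rare events.} Let $\calA$ be an event. Let $\phi(\omega,J)$ be the probability over $W$ that the repaired configuration lies in $\calA$. By Parseval's identity,
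\begin{equation}\label{eq:split}
\widetilde{\s P}_\calB(\calA)\leq2\|T-T_D\|_2^2+2\,\E\sum_J|\Psi_{T_D}(J)|^2\phi(\omega,J).
\end{equation}
Fix $\omega$. The sequence $\Psi_{T_D}$ is a sum of terms $h_{E'}(J_{E'})\prod_{e\notin E'}\psi_e(J_e)$ with $|E'|\leq D$. So it vanishes when more than $D$ edges are illegal. Group the other tables $J$ by their \emph{pattern}, which consists of the set of illegal edges and the values of $J$ on $\calE$. A pattern determines $\xi$. We have $|\calE|\leq7D$ and $\sum\xi_{xy}\leq16MD$, and $\xi$ only uses pairs with $|x-y|\leq7D$.

Within a pattern, the coordinates outside $\calE$ range over all legal values. On them, $\Psi_{T_D}=h\prod_{e\notin\calE}\psi_e$ for a function $h$ of degree at most $D$. Let $\E'$ denote expectation over these coordinates under $\prod_{e\notin\calE}\psi_e^2$.

We use hypercontractivity in the following form \cite[Theorem 10.21]{OD14}. On a product of finite probability spaces whose atoms have mass at least $p_0$, a function of degree at most $D$ satisfies $\|h\|_4^2\leq(3p_0^{-1/2})^D\|h\|_2^2$. The complex case follows by taking real and imaginary parts. By \eqref{eq:window} and Cauchy--Schwarz, the pattern contributes
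\[
\E'[|h|^2\phi]\leq(3M^{3/2})^D\,\E'[|h|^2]\,(\E'\phi)^{1/2}
\]
to the sum in \eqref{eq:split}.

Now $\E'\phi$ is the probability of $\calA$ when one samples from $\s P_\calB(\cdot\mid\omega)$, sets $J=0$ on $\calE$, and adds $\xi$ to $W$. Adding $k$ to a $\s{Poisson}(m)$ variable gives a likelihood ratio with second moment $\sum_i\binom ki^2i!\,m^{-i}\leq(1+k/m)^k$. The likelihood ratio of the whole modification therefore has second moment at most
\[
M^{21D}\big(1+16MDe^{49D^2}\big)^{16MD}\leq e^{CD^3M\log M}.
\]
By Cauchy--Schwarz, $(\E'\phi)^2\leq e^{CD^3M\log M}\s P_\calB(\calA\mid\omega)$. The numbers $\E'[|h|^2]$ sum to at most $1$ over all patterns, by \eqref{eq:lowdeg}. Averaging over $\omega$ with Jensen's inequality, we obtain
\begin{equation}\label{eq:rare}
\widetilde{\s P}_\calB(\calA)\leq CM^{-3/2}D^{-12}+2e^{C_1D^3M\log M}\,\s P_\calB(\calA)^{1/4}.
\end{equation}

\emph{The tail of $\log\lambda$.} Take $\calA=\{\log\lambda>t\}$, so that $\s P_\calB(\calA)\leq e^{-t}\widetilde{\s P}_\calB(\calA)$. Let $t_1=8C_1M\log M$. For $t\geq t_1$, use \eqref{eq:rare} with $D=\lfloor(t/t_1)^{1/3}\rfloor$ to get
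\[
\widetilde{\s P}_\calB(\calA)\leq CM^{-3/2}(t_1/t)^4+2e^{-t/8}.
\]
For $0<t<t_1$, note that the repair does nothing under $\nu_1$. So Lemma~\ref{lem:dual}(1) and \eqref{eq:near1} give $\widetilde{\s P}_\calB(\calA)^{1/2}\leq\s P_\calB(\calA)^{1/2}+CM^{-3/4}$. It follows that
\[
\widetilde{\s P}_\calB(\calA)\leq\min\{1,CM^{-3/2}(1+t^{-2})\}.
\]
Define $\P[Z_M>t]$ as the supremum of $\widetilde{\s P}_\calB(\log\lambda>t)$ over $\calB$ and $w$. Integrating the last two bounds gives $\E Z_M=O(M^{-1/2}\log M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We treat $d\neq2$ first, and then the plane.

\medskip\noindent\textbf{The cases $d=1$ and $d\geq3$.}
Here $J$ is the original Poisson table, and we follow the approach of \cite{PS14}. For a self-avoiding path $z_0,\dots,z_{2m}$, define
\[
\gamma^+=\sum_{i=0}^{m-1}\delta_{z_{2i},z_{2i+1}},\qquad\gamma^-=\sum_{i=0}^{m-1}\delta_{z_{2i+2},z_{2i+1}}.
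\]
Then, for every $v$,
\begin{equation}\label{eq:switch}
Q(J+\gamma^++\delta_{z_{2m},v})=Q(J+\gamma^-+\delta_{z_0,v}).
\end{equation}
Let $\gamma$ be any random $0/1$ table independent of $J$. The likelihood ratio of $J+\gamma$ with respect to $J$ is $\E_\gamma\prod_{e\in\gamma}(J_e/\E J_e)$. With $\gamma'$ an independent copy, its second moment is
\begin{equation}\label{eq:second}
\E\prod_{e\in\gamma\cap\gamma'}\Big(1+\frac1{\E J_e}\Big).
\end{equation}

For $d=1$, take a straight path of even length at most $2N$, from $u$ to a point within distance $1$ of $v$. Let $\s Q'$ be the law of the two sides of \eqref{eq:switch}. By \eqref{eq:second} and data processing, its densities with respect to both $\s Q$ and $\s Q_{uv}$ have second moment at most $(1+e/\mu)^{N+1}\leq e^{6N/\mu}$. For any event $\calA$,
\[
1=\s Q'(\calA)+\s Q'(\calA^c)\leq e^{3N/\mu}\Big(\sqrt{\s Q(\calA)}+\sqrt{\s Q_{uv}(\calA^c)}\Big).
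\]
This proves the first item.

For $d\geq3$ we use \cite[Theorem 1.3]{BPP98}: there is a random oriented path from the origin in $\Z^3$ such that the number of edges shared by two independent copies has an exponential tail. Map its first $m$ steps by $(x_1,x_2,x_3)\mapsto(x_1+x_2+x_3,x_2,x_3)$. Continue along the mirror image in the plane $x_1=m$, traversed backwards. We obtain a self-avoiding path from $0$ to $(2m,0,0)$ with steps of length at most $\sqrt2$. Its number of shared edges has an exponential tail, uniformly in $m$.

By \eqref{eq:second}, the laws of $J+\gamma^\pm$ approach the law of $J$ in total variation as $\mu\to\infty$, uniformly in $m$. By \eqref{eq:switch}, $\TV(\s Q_{uv},\s Q_{u'v})\to0$ uniformly over $u,u'\in\Lambda_N$ that differ by an even multiple of a coordinate vector. With $d$ such moves we reach $u'$ with $\|u'-v\|_\infty\leq1$. Then \eqref{eq:second} with $\gamma=\delta_{u'v}$ gives $\TV(\s Q_{u'v},\s Q)\to0$. This proves the second item.

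\medskip\noindent\textbf{The case $d=2$.}
We work with the laws in \eqref{eq:obs}.

\emph{Step 1: a spread-out flow.} For $u=(x,y)$, let $\calI_k(u)$ be the dyadic interval of $2^k$ integers that contains $x$. For $1\leq k\leq K$ define the box
\[
\calB_k(u)=\calI_k(u)\times[y+2^k,y+2^{k+1}).
\]
As $u$ ranges over the two segments, any two of these boxes are equal or disjoint. Consider a random path that starts at a uniform point of $\calI_{k-1}(u)\times\{y+2^k\}$. It goes up to a uniform row of $\calB_k(u)$, follows that row, and goes up to a uniform point of $\calI_k(u)\times\{y+2^{k+1}\}$. Let $f_{k,u}$ be its mean flow. Then $\|f_{k,u}\|_\infty\leq3\cdot2^{-k}$.

Together with the two edges directly above $u$, the flows $f_{k,u}$ carry a unit mass from $u$ to the uniform distribution on $\calI_K(u)\times\{y+2^{K+1}\}$. Do the same for $v$. Join the two final distributions by a similar random path, whose horizontal part lies in a uniform row of $[0,N)$. Its mean flow is bounded by $2\cdot2^{-K}$ and has $\ell^1$ norm $O(N)$. We obtain a unit flow from $u$ to $v$, supported in $\Lambda_{4N}$, of the form
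\[
f=\sum_{k=1}^Kf_{k,u}-\sum_{k=1}^Kf_{k,v}+f',\qquad\|f'\|_2\leq C_\delta .
\]

\emph{Step 2: an exact multiplier.} Let $\gamma$ be the flow along a path from $u$ to $v$ in $\Lambda_{4N}$. Since $f-\gamma$ is divergence free, $f-\gamma=\curl^*h$ for some $h$ supported on the faces of $\Lambda_{4N}$. Let $j_*$ be the largest index with $L_{j_*}\leq N$, and let $\eta=\eta_0+\dots+\eta_{j_*}$. Define
\[
T=\s e\big(\ip{\gamma,\theta}+\ip{h,F-c_{j_*}}-\ip{f,\E\eta}\big).
\]
This function involves only edges in $E$ and has the form required in Lemma~\ref{lem:dual}(2). So under $\nu_T$, with $W$ independent, $(\omega,Q(J+W))$ has exactly the second law in \eqref{eq:obs}. Moreover, all margins of $J$ lie in $[0,4M]$.

Since $L_{j_*}>N^{1/10}$, the field $\zeta_{j_*}$ vanishes on $\Lambda_{4N}$ except with probability $CN^{2-q/10}$. On that event, \eqref{eq:decomp} gives $\ip{h,F-c_{j_*}}=\ip{f-\gamma,\eta}$. As $\ip{\gamma,\theta-\eta}$ is an integer, we then have
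\begin{equation}\label{eq:Tlinear}
T=\s e(\ip{f,\bar\eta}).
\end{equation}

\emph{Step 3: separating the scales.} Restrict $f_{k,u}$ to the edges of $\calB_k(u)$ at distance at least $2^{k/2}$ from its boundary. Let $S_{k,u}$ be \eqref{eq:S} for this weight. Define $S_{k,v}$ from $-f_{k,v}$ in the same way, and put $T'=\prod_k\s e(S_{k,u})\s e(S_{k,v})$. Then
\[
\ip{f,\bar\eta}-\sum_k(S_{k,u}+S_{k,v})=\sum_{j\leq j_*}\ip{w_j,\bar\eta_j}.
\]
The weight $w_j$ has three parts. The first is $f'$. The second consists of the trimmed borders, of norm $O(2^{-k/4})$ at scale $k$. The third consists of the flows in the $O(\log L_j)$ boxes with $2^k<L_j^q$, each of norm $O(1)$. So $\|w_j\|_2\leq C_\delta\log L_j$. Applying Lemma~\ref{lem:unwrap}(iii) to small multiples of $w_j$ gives $\|\ip{w_j,\bar\eta_j}\|_2\leq\sqrt2a_j\|w_j\|_2$. With \eqref{eq:Tlinear}, this yields
\begin{equation}\label{eq:TT}
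\|T-T'\|_2\leq C_\delta M^{-3/4}+o(1)\qquad(N\to\infty).
\end{equation}

Sample $(\omega,J)\sim\nu_{T'}$ and an independent $W$, and repair each of the $2K$ boxes. Call the resulting law $\widetilde{\s P}_{uv}$. Couple $\nu_T$ and $\nu_{T'}$ optimally. When the two samples agree, the repairs preserve the margins, by \eqref{eq:preserve}. So the law of $(\omega,Q(J+W))$ under $\widetilde{\s P}_{uv}$ is within $2\|T-T'\|_2$ of the second law in \eqref{eq:obs}. In view of \eqref{eq:TT}, it remains to compare $\widetilde{\s P}_{uv}$ with $\s P$.

\emph{Step 4: averaging over the position.} By Lemma~\ref{lem:dual}(3),
\[
\frac{\mathrm d\widetilde{\s P}_{uv}}{\mathrm d\s P}=\Gamma_u\Gamma_v,\qquad\Gamma_u=\prod_{k=1}^K\lambda_{k,u},
\]
where $\lambda_{k,u}$ is the density from Lemma~\ref{lem:box} for the box $\calB_k(u)$. Note that $\Gamma_u$ does not depend on $v$. We finish with a truncated second moment, as in the theory of multiplicative chaos \cite{Ber17}. For small $\kappa>0$, let
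\[
\calG_u=\Big\{\sum_{k>K-m}\log\lambda_{k,u}\leq\kappa m\ \text{ for all }1\leq m\leq K\Big\}.
\]
Under $\widetilde{\s P}_{uv}$ the summands are independent, and each is stochastically dominated by $Z_M$. The maximal inequality for averages of i.i.d.\ variables gives $\widetilde{\s P}_{uv}(\calG_u^c)\leq\E Z_M/\kappa$. This is at most $\kappa$ for large $M$, and the same holds for $v$. On $\calG_u\cap\calG_v$ we have $\Gamma_u\Gamma_v\leq e^{2\kappa K}\leq N^{3\kappa}$. Hence, for $0\leq\phi\leq1$,
\begin{equation}\label{eq:finalB}
\E_{\widetilde{\s P}_{uv}}\phi\leq2\kappa+N^{3\kappa}\E_{\s P}\phi .
\end{equation}

Let $\Gamma=\E_U[\Gamma_U\mathbf 1_{\calG_U}]$, so that $\E_{\s P}\Gamma\geq1-\kappa$. Suppose that $u$ and $u'$ share exactly their top $m$ boxes. On $\calG_{u'}$, the top $m$ factors of $\Gamma_{u'}$ have product at most $e^{\kappa m}$. Under $\s P$, its other factors have mean one and are independent of each other and of $\Gamma_u$. Thus
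\[
\E_{\s P}[\Gamma_u\Gamma_{u'}\mathbf 1_{\calG_{u'}}]\leq e^{\kappa m}.
\]
Two independent copies of $U$ share at least $m$ boxes with probability at most $2^{1-m}$. So $\E_{\s P}\Gamma^2\leq1+C\kappa$, and therefore $\E_{\s P}|\E_U\Gamma_U-1|\leq C\sqrt\kappa$. The same bound holds for $V$. The two averages depend on disjoint boxes, so
\begin{equation}\label{eq:finalA}
\TV(\s P,\E\widetilde{\s P}_{UV})\leq C\sqrt\kappa .
\end{equation}
Choose $\kappa$ small, then $M$ large, and then $\mu$ and $N$ large. Now \eqref{eq:planarA} and \eqref{eq:planarB} follow from Step 3, \eqref{eq:finalA} and \eqref{eq:finalB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LB}]
Let $d=2$, and take $K$ with $\delta N\leq2^K<2\delta N$. The $A$-cells of one segment form a rectangle of height $s$ and width at most $3\beta\delta$, and so do its $B$-cells. We modify the law of the unmatched pair in two ways. We condition its two rows to lie in the rectangles of two segments with different intervals. We also flatten the Gaussian density on each rectangle. If $\beta$ is large, and then $\delta$ is small, this changes the law by at most $\varepsilon$ in total variation for large $n$.

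The data now have law $\E\P_{UV}$, where $(U,V)$ is a mixture of pairs as in Proposition~\ref{prop:main}(3), and $\P[U=u]\leq Cs^2$ for all $u$. Since $\mu=c_\beta\tau^2$, the proposition applies for large $\tau$. Lemma~\ref{lem:reduce} and \eqref{eq:planarA} give
\[
\TV(\P_{\calH_0},\P_{\calH_1})\leq2\varepsilon+o(1).
\]
For a list of size at most $\ell_n$, let $\phi_u$ indicate that $A_u$ contains a listed row. Then $\sum_u\phi_u\leq\ell_n$, and the list can contain $I$ only if $\phi_U=1$. By Lemma~\ref{lem:reduce} and \eqref{eq:planarB}, its success probability is at most
\[
2\varepsilon+o(1)+N^\varepsilon\sum_u\P[U=u]\,\E_{\s K\s Q}\phi_u\leq2\varepsilon+o(1)+CN^\varepsilon s^2\ell_n .
\]
Here $N=O(\sqrt n)$ and $s^2=\tau^2/n$, so the last term vanishes when $\ell_n\leq n^{1-\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the theorem for $d=2$.

For $d\geq3$, condition the unmatched rows to lie in cells indexed by $\Lambda_N$, and flatten the density on each cell. Repeat the argument with Proposition~\ref{prop:main}(2) in place of both planar bounds. The last term becomes $Cs^d\ell_n=C\tau^d\ell_n/n$, which vanishes when $\ell_n=o(n)$.

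For $d=1$, monotonicity allows us to assume that $ns^2$ is a positive constant. Take $\beta=1$. Then $N/\mu$ is bounded. By Proposition~\ref{prop:main}(1) and Lemma~\ref{lem:reduce}, the sum $\P_{\calH_0}[\phi=1]+\P_{uv}[\phi=0]$ is bounded below by a positive constant for large $n$, uniformly over tests $\phi$ and over $u,v\in\Lambda_N$. The law $\P_{\calH_1}$ dominates a constant multiple of the uniform mixture of these $\P_{uv}$. Hence $\liminf\s R^\star>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $d\geq2$, let $\tau_c(d)$ be the supremum of the $\tau$ for which $\s R^\star\to0$. By monotonicity, strong detection is possible for every smaller $\tau$. Theorem~\ref{th:UB} gives $\tau_c(d)>0$ and $\tau_c(2)\geq1/2$. Theorem~\ref{th:LB} gives $\tau_c(d)<\infty$ and the stated limit. For $d=1$, sufficiency is Theorem~\ref{th:UB}(3). Necessity follows by applying Theorem~\ref{th:LB} along a subsequence.
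\end{proof}

\section{Conclusions}

In every fixed dimension $d\geq2$, correlated Gaussian databases have a critical noise level for the detection of a single unmatched user. In dimension one they have none. At large noise the user hides among a constant fraction of the population when $d\geq3$. In the plane, the user hides among a number of suspects that is a power of $n$, with exponent close to, but smaller than, one.

Our proofs do not give the value of $\tau_c(d)$. Just above $\tau_c(d)$ they show only that the risk does not tend to zero. It also remains open whether the number of suspects begins to diverge exactly at $\tau_c(d)$, and what its exponent is in the plane.

\end{document}
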